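\documentclass[preprint,3p,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cE{\mathbb{E}}
\def\bB{\mathbb{B}}
\def\sZ{{\mathsf Z}}
\def\sA{{\mathsf A}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Memoryless Actuators Meet the Data-Rate Bound up to an Additive Constant for Linear Systems with Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

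\begin{abstract}
This paper studies how many control actions are needed to stabilize a discrete-time linear system with bounded noise when the actuator has neither memory nor a clock, so that all actions come from one fixed finite set. Suppose that the plant is stabilizable and has $d\geq1$ eigenvalues of modulus at least one, and let $M$ be the product of their moduli. By the data-rate theorem, more than $M$ actions are necessary. We prove that $M+C_d$ actions suffice, where $C_d$ depends only on $d$. The bound holds for every such plant and any number of inputs. For fixed $d$, the restriction on the actuator therefore costs $O(1/M)$ bits per step. Uniform quantizers do not have this property: on some two-dimensional plants with arbitrarily large $M$ they need $2M$ levels. The action set is obtained by a random construction, and the constant $C_d$ given by the proof is large. The results are applied to finiteness of the optimal average cost under full and partial observations.
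\end{abstract}

\begin{keyword}
Stochastic control \sep quantization \sep networked control \sep data-rate theorem \sep self-affine sets
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec0}

In this paper, we determine up to an additive constant the smallest size of a fixed action set with which a linear system with bounded noise can be kept in a bounded region.

The question comes from the link between a controller and an actuator. Saldi, Y\"uksel and Linder \cite{SYL} point out that an actuator can usually run only a very simple decoding rule, and they propose time-invariant uniform quantization of the actions. For weakly continuous Markov decision processes (MDPs) satisfying drift conditions, they prove that fine quantization loses arbitrarily little. Their results do not say how many actions are needed. Moreover, their average cost assumptions make every stationary policy positive recurrent, which excludes unstable linear plants. For such plants one must first know how many actions it takes to make the cost finite.

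The answer is classical if the decoder may have memory. Let $d$ be the number of eigenvalues of modulus at least one, and let $M$ be the product of their moduli. The data-rate theorem states that the critical rate for stabilization is $\log_2M$ bits per step \cite{TaMi04,NaEv04}. Kostina \emph{et al.}\ \cite{KPRS} showed that $\lfloor M\rfloor+1$ symbols suffice even for unbounded noise with suitable moments. In these schemes the meaning of a symbol changes with time, because the decoder rescales its quantizer, updates an estimate, or cycles through the unstable modes.

A memoryless actuator can do none of this. For a scalar plant with bounded noise it still needs only $\lfloor M\rfloor+1$ levels, but in higher dimensions much less is known. Stabilization with static quantizers or fixed input sets has been studied by Wong and Brockett \cite{WoBr99}, Elia and Mitter \cite{ElMi01}, Fagnani and Zampieri \cite{FaZa04}, and Picasso and Bicchi \cite{PiBi05}, among others. To our knowledge, the bounds available for general multidimensional plants exceed $M$ by a multiplicative factor. For instance, rounding the deadbeat feedback of a single-input plant takes a number of levels comparable to the sum of the absolute values of the coefficients of the characteristic polynomial. This sum can be close to $2^{d-1}M$.

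We show that no multiplicative loss is necessary. For every stabilizable plant with $d\geq1$, the least number $N^*$ of actions satisfies
\begin{align}
M<N^*\leq M+C_d, \label{main}
\end{align}
where $C_d$ depends only on $d$ (Theorem~\ref{thm2}). In particular, $C_d$ does not depend on the eigenvalues, the Jordan structure, the number of inputs, or how close the plant is to being uncontrollable. We also show that $C_d\geq d$, that $\lfloor M\rfloor+1$ actions may fail even with a single input, and that uniform quantizers may need $2M$ levels for arbitrarily large $M$. The theorem concerns boundedness only. It gives no useful bound on the size of the region in which the state is kept.

When all eigenvalues lie outside the unit circle, the problem is closely related to that of finding interior points of a self-affine set with $N$ maps, whose common linear part is the inverse of the state matrix. Hare and Sidorov \cite{HaSi15} proved that two maps give interior points when the input vector is cyclic and $M\leq2^{1/d}$. The result of Feng and Feng \cite{FeFe23} for commuting matrices gives interior points for almost all translations in $\R^d$ when $N>M^2$ and the linear part has norm less than $1/2$. In our problem the translations are confined to the range of the input matrix, which may be a line.

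The proof has three steps, each with a known antecedent. First, a second moment estimate shows that random levels control a set of initial states that is not too small. Averaging over translations goes back to Falconer \cite{Fal88}; see also \cite{JPS07}. The usual transversality condition is not available here, and we replace it by an inequality for covariance determinants (Lemma~\ref{lem-step}). Second, subset sums of a few vectors translate this set so that it covers a ball. This uses the doubling argument of Erd\H{o}s and R\'enyi \cite{ErRe65} and the completion argument of Rogers \cite{Rog57}. Third, a very small perturbation of the levels produces these translations without any new symbols. The idea of passing from positive measure to a robust covering by a perturbation is due to Moreira and Yoccoz \cite{MoYo01}. Our mechanism is to build into the action set pairs of control sequences that have the same effect, and then to separate them slightly.

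\emph{Organization:} Section~\ref{sec1} contains the model, the problem and the lower bounds. Section~\ref{sec2} gives the construction for plants whose eigenvalues all lie outside the unit circle, and Section~\ref{sec3} deduces (\ref{main}). Average cost and partial observations are treated in Section~\ref{sec4}. Section~\ref{sec5} discusses what remains open.

\section{Linear Markov Decision Processes}
\label{sec1}

We write $\bB$ for the closed Euclidean unit ball, $X^*$ for the (conjugate) transpose of a matrix $X$, and $\preceq$ for the positive semidefinite order. Sums of sets are Minkowski sums.

We consider the additive-noise model of \cite[Example 2.2]{SYL} with linear dynamics,
\begin{align}
z_{t+1}=Az_t+Ba_t+v_t,\qquad t=0,1,2,\ldots \label{plant}
\end{align}
The state space $\sZ$ is a finite-dimensional Euclidean space, and the action space is $\sA=\R^m$. Write $\sZ=\sZ_s\oplus\sZ_0\oplus\sZ_u$ for the decomposition into the invariant subspaces belonging to the eigenvalues of modulus less than, equal to, and greater than one. The three components of the state evolve separately, driven by the same actions. Put
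\begin{align}
d\coloneqq\dim(\sZ_0\oplus\sZ_u),\qquad M\coloneqq\bigl|\det A|_{\sZ_0\oplus\sZ_u}\bigr|. \nonumber
\end{align}

\begin{assumption}\label{as1}
We have $d\geq1$, and $(A,B)$ is stabilizable; that is, the system induced on $\sZ_0\oplus\sZ_u$ is controllable.
\end{assumption}

A \emph{word} is a finite sequence of actions. We say that it \emph{leads} from $z$ to $z'$ if it does so in (\ref{plant}) with zero noise.

\subsection{Problem Formulation}

\begin{definition}\label{def1}
A finite set $\Lambda\subset\sA$ is \emph{stabilizing} if there are $\eta>0$ and a compact neighborhood $\Omega$ of the origin such that for each $z\in\Omega$ some $a\in\Lambda$ satisfies
\begin{align}
Az+Ba+\eta\bB\subset\Omega. \label{inv}
\end{align}
The least cardinality of a stabilizing set is denoted by $N^*$.
\end{definition}

The elements of $\Lambda$ are called \emph{levels}. For each level, the set of $z$ satisfying (\ref{inv}) is closed. Choosing the first admissible level therefore defines a measurable map, which is a deterministic stationary quantizer policy in the sense of \cite{SYL}. It keeps the state in $\Omega$ whenever $z_0\in\Omega$ and $|v_t|\leq\eta$ for all $t$. Multiplying $\Lambda$, $\Omega$ and $\eta$ by a common factor accommodates any bounded noise and any bounded set of initial states.

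The following is the usual volume bound of the data-rate theorem.

\begin{lemma}\label{lem-lower}
Under Assumption~\ref{as1}, $N^*>M$.
\end{lemma}

\begin{proof}
After projecting onto $\sZ_0\oplus\sZ_u$, we may assume $\sZ_s=\{0\}$. The set $\Omega^-=\{z:z+\eta\bB\subset\Omega\}$ has strictly smaller volume than $\Omega$, and $A\Omega\subset\Omega^--B\Lambda$. Hence $M\vol\Omega\leq|\Lambda|\vol\Omega^-<|\Lambda|\vol\Omega$.
\end{proof}

We ask whether this bound is nearly attained.

\textbf{(P)} Is $N^*-M$ bounded by a function of $d$ alone, over all plants satisfying Assumption~\ref{as1}?

\subsection{Uniform Quantization versus Nonuniform Quantization}

The examples in this subsection show that \textbf{(P)} has a negative answer for uniform quantizers, and that the additive term is needed in general. The first two rest on a simple obstruction; compare \cite[Lemma 2.2]{HaSi15}.

\begin{lemma}\label{lem-count}
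Let $A=\diag(\lambda_1,\lambda_2)$ with $\lambda_1>\lambda_2\geq1$, and let $B=(1,1)^*$. Suppose that for a dense set of $x_0\in\R$, at most countably many sequences in $\Lambda$ keep $x_{t+1}=\lambda_1x_t+a_t$ bounded. Then $\Lambda$ is not stabilizing.
\end{lemma}

\begin{proof}
Otherwise, choose such an $x_0$ with $(x_0,0)\in\Omega$. For each $\theta\in[0,\eta]$, some sequence of levels keeps the state in $\Omega$ under the constant noise $(0,\theta)$. Two different values $\theta,\theta'$ must share a sequence. The second coordinates of their trajectories differ by $(\theta-\theta')\sum_{i<t}\lambda_2^i$, which is unbounded.
\end{proof}

\begin{example}\label{ex1}
Let $\lambda_1=k\geq2$ be an integer, and let $\Lambda$ be an arithmetic progression with at most $2k-1$ terms. After affine changes of $x$ and $a$, we have $\Lambda\subset\{-(k-1),\ldots,k-1\}$. A bounded trajectory then stays in $[-1,1]$. If $x_0$ is a $k$-adic rational, it eventually stays in $\{-1,0,1\}$. From $1$ it can only move to $1$, and from $-1$ only to $-1$. So there are only countably many bounded trajectories, and Lemma~\ref{lem-count} applies. Thus a uniform quantizer needs at least $2k=2M/\lambda_2$ levels, which equals $2M$ for $\lambda_2=1$.
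\end{example}

\begin{example}\label{ex2}
Let $\lambda_1=\phi=(1+\sqrt5)/2$ and $1\leq\lambda_2<2/\phi$, so that $M<2$. Any two-point set can be normalized to $\Lambda=\{0,-1\}$, and then bounded trajectories stay in $[0,\phi]$. We recall why there are only countably many of them when $x_0\in\Z[\phi]$; see \cite{SiVe98}. The algebraic conjugates satisfy $\bar x_{t+1}=-\bar x_t/\phi+a_t$, so they approach the interval $[-\phi,1]$. Since $x_t-\bar x_t\in\sqrt5\,\Z$, eventually $x_t\in\{0,\phi-1,1,\phi\}$. The states $0$ and $\phi$ are absorbing, and a trajectory that avoids them alternates between $\phi-1$ and $1$. Lemma~\ref{lem-count} gives $N^*\geq3$, although $\lfloor M\rfloor+1=2$.
\end{example}

\begin{example}\label{ex3}
Let $A=B=I$ on $\R^d$, so that $M=1$. If $|\Lambda|\leq d$, some unit vector $u$ satisfies $u^*a\geq0$ for all $a\in\Lambda$. Then (\ref{inv}) fails at a maximizer of $u^*z$ over $\Omega$. Hence $N^*\geq M+d$.
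\end{example}

\section{Near Optimality of Memoryless Actuators for Expanding Plants}
\label{sec2}

Throughout this section we impose the following.

\begin{assumption}\label{as2}
We have $\sZ=\R^d$, the pair $(A,B)$ is controllable, and all eigenvalues of $A$ have modulus greater than one.
\end{assumption}

The main result of the section leaves $\nu$ steps of each control block unused. They will serve the eigenvalues on the unit circle in Section~\ref{sec3}.

\begin{theorem}\label{thm1}
For all integers $d\geq1$ and $\nu\geq0$ there are $\Delta$ and $M_0$ with the following property. If Assumption~\ref{as2} holds and $M\geq M_0$, then there exist a set $\Lambda\subset\sA$ with $|\Lambda|\leq M+\Delta$, an integer $n>\nu$, a compact set $\Omega$ with nonempty interior, and $\varepsilon>0$ such that, from every $z\in\Omega$, some word of $n-\nu$ elements of $\Lambda$ followed by $\nu$ zeros leads to a point $z'$ with $z'+\varepsilon\bB\subset\Omega$.
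\end{theorem}

We first choose coordinates. The Gramian $\sum_{t\geq1}A^{-t}BB^*(A^{-t})^*$ is positive definite. After a linear change of the state it is the identity, and then
\begin{align}
AA^*=I+BB^*,\qquad \|A^{-1}\|\leq1,\qquad \det(I+BB^*)=M^2. \label{norm}
\end{align}
After a rotation of $\sA$, the columns $b_1,\ldots,b_m$ of $B$ are orthogonal and $\sigma\coloneqq|b_1|=\|B\|$. Note that
\begin{align}
M^{2/d}\leq1+\sigma^2\leq M^2. \nonumber
\end{align}

The construction depends on a number $\kappa\in(0,1]$ and an integer $\Delta\geq1$, both of which will be fixed in Lemma~\ref{lem-step}. Put
\begin{align}
N=\lfloor M\rfloor+\Delta,\qquad K=\kappa N,\qquad s=\lfloor(\ln N)^2\rfloor,\qquad \alpha=1+N^{-2}. \nonumber
\end{align}
The letter $C$ denotes constants that depend only on $d$ and $\nu$, and not on $\kappa$ or $\Delta$. The threshold $M_0$ is chosen last. In particular, we may assume
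\begin{align}
M\leq N\leq2M,\qquad K\geq1,\qquad s\leq\sigma,\qquad 8ds+\nu\leq N. \nonumber
\end{align}

We now define $N$ random levels $g_1,\ldots,g_N\in\R^m$. Let $e_1$ be the first unit vector of $\R^m$, and put
\begin{align}
\Gamma=4I+K^2e_1e_1^*,\qquad \Sigma=B\Gamma B^*=4BB^*+K^2b_1b_1^*. \nonumber
\end{align}
The levels are divided into independent \emph{groups}. There are $s$ groups of $4d$ levels each, which we call \emph{switches}. Every other group consists of a single centered Gaussian level with covariance $\Gamma$.

To define a switch, let $\chi(\zeta)=\det(I-\zeta A)=\sum_{i=0}^d\chi_i\zeta^i$. Then
\begin{align}
\chi(A^{-1})=0,\qquad \chi_0=1,\qquad |\chi_d|=M,\qquad \sum_i|\chi_i|\leq2^dM. \nonumber
\end{align}
Put $\tau=K/(2^dM)$, so that $2^{-d}\kappa\leq\tau\leq1$. Let $x_0,\ldots,x_{d-1}$ be independent $\mathcal N(0,\tau^2)$ variables, and define $\delta_0,\ldots,\delta_{2d-1}$ by
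\begin{align}
\sum_{t=0}^{2d-1}\delta_t\zeta^t=\chi(\zeta)\sum_{i=0}^{d-1}x_i\zeta^i. \nonumber
\end{align}
Each $\delta_t$ contains a term $\chi_0x_t$ or a term $\chi_dx_{t-d}$. Hence $\tau^2\leq\Var\delta_t\leq K^2$. Let $h_0,\ldots,h_{2d-1}$ be $\mathcal N(0,\Gamma)$ vectors, independent of each other and of the $x_i$. The levels of the switch are the entries of the two words
\begin{align}
\omega=(h_0,\ldots,h_{2d-1}),\qquad \omega'=(h_0+\delta_0e_1,\ldots,h_{2d-1}+\delta_{2d-1}e_1). \nonumber
\end{align}
These words have the same effect on the state, because
\begin{align}
\sum_{t=0}^{2d-1}\delta_tA^{-t}=0. \label{switch}
\end{align}
With $\xi_j\coloneqq Bg_j$, the construction gives
\begin{align}
\Sigma\preceq\Cov\xi_j\preceq2\Sigma,\qquad \tau^2b_1b_1^*\preceq\Cov(\xi_j-\xi_k)\preceq8\Sigma\quad(j\neq k). \label{cov}
\end{align}
If $j$ and $k$ lie in different groups, then $\Cov(\xi_j-\xi_k)\succeq2\Sigma$.

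The proof of Theorem~\ref{thm1} requires four lemmas. The first is the main estimate. We write $\avg$ for an arithmetic mean over indices, while $\Cov$ always refers to the randomness of the levels.

\begin{lemma}\label{lem-step}
There are $\kappa$ and $\Delta$, depending only on $d$, such that for all sufficiently large $M$ and every $\R^d$-valued linear function $Y$ of $(g_1,\ldots,g_N)$,
\begin{align}
\avg_{1\leq j,k\leq N}\det\bigl(I+\Cov(Y+\xi_j-\xi_k)\bigr)^{-\alpha/2}\leq\det\bigl(I+\Cov Y+BB^*\bigr)^{-\alpha/2}. \nonumber
\end{align}
\end{lemma}

\begin{proof}
All constants in this proof depend only on $d$. Let $\hat Y$ be the sum of $Y$ and a standard Gaussian vector independent of the levels. Put
\begin{align}
H=\Cov\hat Y,\qquad H_{jk}=\Cov(\hat Y+\xi_j-\xi_k),\qquad r_{jk}^2=\frac{\det(H+BB^*)}{\det H_{jk}}. \nonumber
\end{align}
Then $H,H_{jk}\succeq I$, and we must show that $\avg r_{jk}^\alpha\leq1$.

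We shall use the inequality
\begin{align}
\frac{\det(X+Q)}{\det(X+Q')}\leq\frac{\det(I+Q)}{\det(I+Q')}\qquad\text{for } X\succeq I,\ Q\succeq Q'\succeq0. \label{det}
\end{align}
It holds because the left side equals $\det(I+U(X+Q')^{-1}U)$ with $U=(Q-Q')^{1/2}$.

For a group $\mathcal G$, let $\ell_{\mathcal G}=\tr\bigl(H^{-1}\Cov\cE[\hat Y|\mathcal G]\bigr)$, where the conditioning is on the levels of the group. The groups are independent, so $\sum_{\mathcal G}\ell_{\mathcal G}\leq d$. Write $\ell_j$ for the value of the group containing $j$. Then
\begin{align}
\sum_{j=1}^N\ell_j\leq4d^2. \label{lev}
\end{align}
For every $u\in\R^d$ we have $\Var\cE[u^*\hat Y|\mathcal G]\leq\ell_{\mathcal G}\,u^*Hu$. Consequently, for all $u,v\in\R^d$,
\begin{align}
\Cov\bigl(u^*\hat Y,\,v^*(\xi_j-\xi_k)\bigr)^2\leq(\ell_j+\ell_k)\Var(u^*\hat Y)\Var\bigl(v^*(\xi_j-\xi_k)\bigr). \label{corr}
\end{align}
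We distinguish two cases according to the size of $\beta\coloneqq\tr(H^{-1}\Sigma)$.

\medskip
\emph{Case 1: $\beta\leq\beta_0$, for a sufficiently small $\beta_0=\beta_0(d)>0$.}
Write $H^{-1/2}H_{jk}H^{-1/2}=I+F_{jk}$ with $F_{jk}=E_{jk}+E_{jk}^*+S_{jk}$, where
\begin{align}
E_{jk}=H^{-1/2}\Cov(\hat Y,\xi_j-\xi_k)H^{-1/2},\qquad S_{jk}=H^{-1/2}\Cov(\xi_j-\xi_k)H^{-1/2}. \nonumber
\end{align}
By (\ref{cov}) and (\ref{corr}), $\|S_{jk}\|\leq8\beta$ and $\|E_{jk}\|^2\leq8\beta(\ell_j+\ell_k)\leq16d\beta$. Hence $\|F_{jk}\|\leq1/2$ if $\beta_0$ is small, and (\ref{lev}) gives
\begin{align}
\avg\|F_{jk}\|^2\leq C(\beta/N+\beta^2). \nonumber
\end{align}
We have $E_{kj}=-E_{jk}$, and at least half of the pairs $(j,k)$ lie in different groups. Therefore $\avg\tr F_{jk}=\avg\tr S_{jk}\geq\beta$. By Taylor's formula,
\begin{align}
\avg\det(I+F_{jk})^{-\alpha/2}\leq1-\frac{\alpha\beta}{2}+C\Bigl(\frac\beta N+\beta^2\Bigr)\leq e^{-\alpha\beta/4} \nonumber
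\end{align}
for small $\beta_0$ and large $N$. On the other hand, $BB^*\preceq\Sigma/4$ gives $\det(I+H^{-1}BB^*)^{\alpha/2}\leq e^{\alpha\beta/8}$. Multiplying the two bounds settles this case.

\medskip
\emph{Case 2: $\beta>\beta_0$.}
Define
\begin{align}
r^2=\frac{\det(H+BB^*)}{\det(H+\Sigma)},\qquad H_1=H+BB^*-b_1b_1^*,\qquad q=b_1^*H_1^{-1}b_1. \nonumber
\end{align}
The matrix $H^{-1}\Sigma$ has an eigenvalue at least $\beta_0/d$, and $BB^*\preceq\Sigma/4$. Hence $r\leq1-c$ for some $c=c(d)\in(0,1)$. Also, $\det(H+BB^*)=(1+q)\det H_1$ and $\det(H+\Sigma)\geq(1+K^2q)\det H_1$. Thus
\begin{align}
r\leq1-c\quad\text{always},\qquad r\leq\sqrt2/K\quad\text{if }q\geq1. \label{rstar}
\end{align}

Fix $\rho\in(0,1/12]$ with $(1-2\rho)^{-d/2}\leq1+c/2$. Call an index $j$ \emph{heavy} if $\ell_j>\rho^2$, and \emph{light} otherwise. By (\ref{lev}), at most $C$ indices are heavy. If $j$ and $k$ are both light, then (\ref{corr}) gives
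\begin{align}
H_{jk}\succeq(1-2\rho)\bigl(H+\Cov(\xi_j-\xi_k)\bigr). \label{light}
\end{align}
We divide the pairs $(j,k)$ into five classes.

\smallskip
(a) \emph{$j=k$.} There are $N$ such pairs, and $H_{jj}=H$. By (\ref{det}), we have $r_{jj}\leq M$ and
\begin{align}
r_{jj}^2=(1+q)\frac{\det H_1}{\det H}\leq\frac{(1+q)M^2}{1+\sigma^2}. \nonumber
\end{align}
In particular, $r_{jj}\leq\sqrt2M/\sigma$ if $q<1$.

\smallskip
(b) \emph{Both indices are light and lie in different groups.} By (\ref{light}), $r_{jk}\leq(1+c/2)r$.

\smallskip
(c) \emph{Exactly one index is heavy.} There are at most $CN$ such pairs. Suppose that $k$ is light; the other case is the same. Fix $u\in\R^d$, and let $p_0$, $p_1$ and $p$ be the standard deviations of $u^*\hat Y$, $u^*\xi_k$ and $u^*(\hat Y+\xi_j-\xi_k)$. The group of $k$ does not contain $j$, so conditioning on it gives $p\geq p_1-\rho p_0$. The triangle inequality and (\ref{cov}) give $p\geq p_0-3p_1$. Using the first bound if $p_1\geq p_0/6$ and the second otherwise, we get $p\geq\max(p_0,p_1)/12$. Hence $H_{jk}\succeq(H+\Sigma)/288$, and $r_{jk}\leq Cr$.

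\smallskip
(d) \emph{The indices are distinct, light, and lie in the same switch.} There are at most $16d^2s$ such pairs. By (\ref{light}), (\ref{cov}) and (\ref{det}),
\begin{align}
r_{jk}^2\leq C\frac{\det(H+BB^*)}{\det(H+\tau^2b_1b_1^*)}\leq\frac{CM^2}{1+\tau^2\sigma^2}. \nonumber
\end{align}
Since $s\leq\sigma$, the sum of $r_{jk}$ over this class is at most $CM/\kappa$.

\smallskip
(e) \emph{The indices are distinct and both heavy.} There are at most $C$ such pairs. Writing $\hat Y=(\hat Y+\xi_j-\xi_k)-(\xi_j-\xi_k)$, we get $H\preceq2H_{jk}+16\Sigma$, and so
\begin{align}
H+BB^*\preceq17(H_{jk}+\Sigma). \label{heavy}
\end{align}
By (\ref{det}), $r_{jk}^2\leq C\det(I+\Sigma)$. Hence $r_{jk}\leq CKM$.

For $q\geq1$ this bound can be improved. Let $X^\circ$ denote the compression of a matrix $X$ to $b_1^\perp$, with $\det X^\circ=1$ if $d=1$. For positive definite $X$,
\begin{align}
\det X=\frac{\sigma^2\det X^\circ}{b_1^*X^{-1}b_1}. \nonumber
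\end{align}
As $H_{jk}\succeq I$, this gives $\det H_{jk}\geq\det H_{jk}^\circ$. We also have $b_1^*(H+BB^*)^{-1}b_1=q/(1+q)\geq1/2$ and $\det(I+\Sigma^\circ)\leq4^dM^2/(1+\sigma^2)$. Compressing (\ref{heavy}) and using (\ref{det}), we obtain
\begin{align}
\det(H+BB^*)\leq2\sigma^2\det(H+BB^*)^\circ\leq C\sigma^2\det H_{jk}^\circ\,\det(I+\Sigma^\circ)\leq CM^2\det H_{jk}. \nonumber
\end{align}
Thus $r_{jk}\leq CM$ if $q\geq1$.

\smallskip
It remains to add the contributions. For large $N$, all $r_{jk}$ are at most $N^3$, so $r_{jk}^\alpha\leq2r_{jk}$. Also $M^\alpha\leq M+1$.

Suppose $q<1$. In class (b) we have $r_{jk}^\alpha\leq r_{jk}\leq1-c/2$. The classes (a)--(e), in this order, give
\begin{align}
\avg r_{jk}^\alpha\leq\frac3\sigma+\Bigl(1-\frac c2\Bigr)+\frac CN+\frac{C}{\kappa N}+C\kappa. \nonumber
\end{align}
Fix $\kappa$ so that the last term is at most $c/4$. The sum is then at most $1$ for large $M$.

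Suppose $q\geq1$. By (\ref{rstar}), classes (b), (c) and (d) together contribute at most $C/(\kappa N)$, and class (e) contributes at most $C/N$. Hence
\begin{align}
\avg r_{jk}^\alpha\leq\frac{M+1+C/\kappa}{N}. \nonumber
\end{align}
This is at most $1$ once $\Delta\geq2+C/\kappa$.
\end{proof}

We now fix the block length. Put
\begin{align}
T=N^2(2ds+\nu),\qquad n=T+2ds+\nu=\alpha T,\qquad P=A^{-n}. \nonumber
\end{align}
Then $T\leq N^3$ and $n\leq2N^3$. Only the first $T$ actions of a block will be chosen freely. The next lemma shows that the exponent $\alpha>1$ in Lemma~\ref{lem-step} pays for the remaining $n-T$ steps.

\begin{lemma}\label{lem-extra}
Let $0\preceq G\preceq N^{11}I$, and put $D_t(G)=\det\bigl(A^{-t}(A^{-t})^*+G\bigr)$. Then
\begin{align}
D_n(G)^{-1}\leq N^CD_T(G)^{-\alpha}. \nonumber
\end{align}
\end{lemma}

\begin{proof}
In a suitable complex orthonormal basis, $A^{-1}$ is upper triangular, its entries have modulus at most one, and its diagonal entries satisfy $|\mu_1|\geq\cdots\geq|\mu_d|\geq1/M$. Let $\Theta=\diag(|\mu_1|,\ldots,|\mu_d|)$.

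An entry in row $i$ of $A^{-t}$ is a sum of at most $(t+d)^d$ products of $t$ entries of $A^{-1}$. In each product, fewer than $d$ factors are off the diagonal, and the other factors have modulus at most $|\mu_i|$. So the entries of $\Theta^{-t}A^{-t}$ have modulus at most $(t+d)^dM^d$. The determinant of this matrix has modulus one. For $t\leq n$, both it and its inverse therefore have norm at most $N^C$. It follows that
\begin{align}
N^{-C}\Theta^{2t}\preceq A^{-t}(A^{-t})^*\preceq N^C\Theta^{2t}. \nonumber
\end{align}
Thus $D_t(G)$ is within a factor $N^C$ of $f(t)\coloneqq\det(\Theta^{2t}+G)$.

Expansion in the principal minors of $G$ shows that $f$ is a sum of exponentials with nonnegative coefficients. Hence $\ln f$ is convex. Since $T=n/\alpha$, we get $f(T)^\alpha\leq f(0)^{\alpha-1}f(n)$. Finally, $f(0)\leq N^C$.
\end{proof}

Let $\omega_i,\omega_i'$ be the two words of the $i$th switch. To each $w\in\{1,\ldots,N\}^T$ we associate the word
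\begin{align}
(a_1,\ldots,a_n)=(g_{w_1},\ldots,g_{w_T},\omega_1,\ldots,\omega_s,0,\ldots,0), \label{block}
\end{align}
which ends in $\nu$ zeros. Put $W_w=\sum_{t=1}^nA^{-t}Ba_t$. This word leads from $z$ to $A^n(z+W_w)$.

\begin{lemma}\label{lem-vol}
For some realization of the levels, the set
\begin{align}
E\coloneqq\bigcup_w\bigl(-W_w+\tfrac14P\bB\bigr) \nonumber
\end{align}
satisfies $E\subset N^C\bB$ and $\vol E\geq N^{-C}$.
\end{lemma}

\begin{proof}
For two sequences $w,w'$, define $Y_0=0$ and $Y_t=AY_{t-1}+\xi_{w_t}-\xi_{w'_t}$. By (\ref{norm}),
\begin{align}
I+\Cov(AY_{t-1})+BB^*=A(I+\Cov Y_{t-1})A^*. \nonumber
\end{align}
Apply Lemma~\ref{lem-step} with $Y=AY_{t-1}$, averaging over $(w_t,w_t')$ for $t=T,T-1,\ldots,1$. This gives
\begin{align}
\avg_{w,w'}\det(I+\Cov Y_T)^{-\alpha/2}\leq M^{-\alpha T}. \nonumber
\end{align}
Let $G_{ww'}=\Cov(W_w-W_{w'})$. Since $W_w-W_{w'}=A^{-T}Y_T$, the last inequality says that $\avg D_T(G_{ww'})^{-\alpha/2}\leq1$. Moreover, $\|G_{ww'}\|\leq8T^2\|\Sigma\|\leq N^{11}$ for large $N$. Lemma~\ref{lem-extra} yields
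\begin{align}
\avg_{w,w'}D_n(G_{ww'})^{-1/2}\leq N^C. \nonumber
\end{align}

A centered Gaussian vector $X$ satisfies
\begin{align}
\Pr\{|X|\leq1\}\leq e^{1/2}\cE e^{-|X|^2/2}=e^{1/2}\det(I+\Cov X)^{-1/2}. \nonumber
\end{align}
For $X=A^n(W_w-W_{w'})$, the right side equals $e^{1/2}M^{-n}D_n(G_{ww'})^{-1/2}$. Let $\pi$ be the fraction of pairs $(w,w')$ with $|A^n(W_w-W_{w'})|\leq1$. We have shown that $\cE\pi\leq N^CM^{-n}$. Also $\cE\sum_j|\xi_j|^2\leq N^C$. By Markov's inequality, some realization satisfies both
\begin{align}
\pi\leq N^CM^{-n}\qquad\text{and}\qquad\max_j|\xi_j|\leq N^C. \nonumber
\end{align}
The second bound and $\|A^{-1}\|\leq1$ give $E\subset N^C\bB$.

Let $f$ be the average over $w$ of the indicator functions of the sets $-W_w+\frac14P\bB$. Each of these sets has volume $v=M^{-n}\vol(\frac14\bB)$. Then $\int f=v$ and $\int f^2\leq\pi v$. By the Cauchy--Schwarz inequality, $\vol E\geq v/\pi\geq N^{-C}$.
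\end{proof}

The last lemma is a form of the covering arguments in \cite{ErRe65,Rog57}.

\begin{lemma}\label{lem-cover}
Let $R\geq1$, and let $E,D\subset R\bB$ be compact sets of positive volume with $D=-D$. Put $L=4R$, and let $k\geq1$ be an integer such that
\begin{align}
\exp\bigl(-2^kL^{-d}\vol E\bigr)<L^{-d}\vol D. \label{kcond}
\end{align}
Then there is a list of $k+2d(k+1)$ vectors such that, for every $x\in\bB$, the sum $y$ of some sublist satisfies $x+y\in E+D$.
\end{lemma}

\begin{proof}
Let $\mu$ be the uniform probability measure on the torus $\R^d/L\Z^d$. Both $E$ and $D$ project injectively. Let $F_0$ be the complement of the image of $E$. For any measurable set $F$, the mean of $\mu(F\cap(F-y))$ over $y$ is $\mu(F)^2$. We can therefore choose $y_1,\ldots,y_k\in[0,L)^d$ successively so that the sets $F_i=F_{i-1}\cap(F_{i-1}-y_i)$ satisfy $\mu(F_i)\leq\mu(F_{i-1})^2$. By (\ref{kcond}), $\mu(F_k)<\mu(D)$.

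Let $x\in\bB$. The image of $x+D$ is not contained in $F_k$. So there are $u\in D$, $S\subset\{1,\ldots,k\}$ and $j\in\Z^d$ with
\begin{align}
x+u+\sum_{i\in S}y_i+Lj\in E. \nonumber
\end{align}
Each coordinate of $j$ has absolute value at most $k+1$. It remains to append to $y_1,\ldots,y_k$ the coordinate vectors of length $L$ and their negatives, each repeated $k+1$ times.
\end{proof}

We can now prove the main result of this section.

\begin{proof}[Proof of Theorem~\ref{thm1}]
Fix the realization given by Lemma~\ref{lem-vol}. Apply Lemma~\ref{lem-cover} with $D=\frac14P\bB$ and $R=N^C$. Since $\vol D=M^{-n}\vol(\frac14\bB)$ and $n\leq2N^3$, condition (\ref{kcond}) holds for some $k\leq C\ln N$. For large $M$ we have $k+2d(k+1)\leq s$. Padding the list with zeros, we obtain vectors $y_1,\ldots,y_s$. Let $\mathcal Y$ be the set of their subset sums. Then for every $x\in\bB$ there are $w$ and $y\in\mathcal Y$ with
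\begin{align}
x+y+W_w\in\tfrac12P\bB. \label{cover1}
\end{align}

We next perturb the switches. Let $J$ be a large integer. Suppose that $\omega_i$ begins at position $t_i$ in (\ref{block}). By controllability, the linear map
\begin{align}
(\eta_0,\ldots,\eta_{2d-1})\mapsto A^{-t_i}\sum_{t=0}^{2d-1}A^{-t}B\eta_t \nonumber
\end{align}
is onto $\R^d$. Add to the levels of $\omega'_i$ the least-norm preimage of $P^Jy_i$ under this map. Do this for every $i$; different switches involve different indices, so the changes do not interfere. Let $\Lambda$ be the resulting set of at most $N$ levels, and let $\tilde W_w$ be the new value of $W_w$.

By (\ref{switch}), replacing $\omega_i$ in (\ref{block}) by the perturbed word $\omega_i'$ adds exactly $P^Jy_i$ to $\tilde W_w$. Hence, for every $w$ and every $y\in\mathcal Y$, there is a word of $n-\nu$ elements of $\Lambda$ followed by $\nu$ zeros that leads
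\begin{align}
\text{from } z\quad\text{to}\quad P^{-1}\bigl(z+\tilde W_w+P^Jy\bigr). \label{move}
\end{align}

Since $P^J\to0$, we have $\tilde W_w\to W_w$ as $J\to\infty$. Fix $J\geq1$ such that $\tilde W_w-W_w\in\frac14P\bB$ for all $w$, and let $\mathcal W$ be the set of all $\tilde W_w$. By (\ref{cover1}), for every $x\in\bB$ there are $U\in\mathcal W$ and $y\in\mathcal Y$ with
\begin{align}
x+y+U\in\tfrac34P\bB. \label{cover2}
\end{align}

Define the compact set
\begin{align}
\Omega=P^J\bB-\sum_{i=0}^{J-1}P^i\mathcal W, \nonumber
\end{align}
which has nonempty interior. Let $z=P^Jx-\sum_{i=0}^{J-1}P^iU_i$ with $x\in\bB$ and $U_i\in\mathcal W$. By (\ref{cover2}), there are $U_J\in\mathcal W$, $y\in\mathcal Y$ and $x'\in\frac34\bB$ with $x+y+U_J=Px'$. The word in (\ref{move}) with $\tilde W_w=U_0$ and this $y$ leads from $z$ to
\begin{align}
z'=P^{-1}\Bigl(P^J(x+y)-\sum_{i=1}^{J-1}P^iU_i\Bigr)=P^Jx'-\sum_{i=0}^{J-1}P^iU_{i+1}. \nonumber
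\end{align}
Therefore $z'+\frac14P^J\bB\subset\Omega$. The set $\frac14P^J\bB$ contains a ball $\varepsilon\bB$ with $\varepsilon>0$ independent of $z$.
\end{proof}

\begin{remark}
The choice made at a switch has almost no effect at first. The unstable dynamics amplify it, and $J$ blocks later it has become the translation required by (\ref{cover2}). In this way the state of the plant stores information that the actuator cannot store.
\end{remark}

\section{Near Optimality of Memoryless Actuators for General Plants}
\label{sec3}

The following theorem is the main result of the paper. It answers \textbf{(P)} affirmatively.

\begin{theorem}\label{thm2}
For every $d\geq1$ there is a constant $C_d$ such that every plant satisfying Assumption~\ref{as1} with $\dim(\sZ_0\oplus\sZ_u)=d$ has
\begin{align}
M<N^*\leq M+C_d. \nonumber
\end{align}
Consequently, $0<\log_2N^*-\log_2M\leq C_d/(M\ln2)$.
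\end{theorem}

We need two more lemmas. The first converts control in blocks into a stationary policy.

\begin{lemma}\label{lem-block}
Suppose that Assumption~\ref{as1} holds and $\sZ_s=\{0\}$. Let $\Lambda$ be finite, let $\Omega_0$ be compact with nonempty interior, and let $n\geq1$ and $\varepsilon>0$. Suppose that from every point of $\Omega_0$, some word in $\Lambda^n$ leads to a point $z'$ with $z'+\varepsilon\bB\subset\Omega_0$. Then $N^*\leq|\Lambda|+d$.
\end{lemma}

\begin{proof}
Enlarge $\Lambda$ by the entries of a word of length $d$ that leads from the origin to an interior point of $\Omega_0$. For $\eta>0$, define
\begin{align}
\Omega_{t+1}=\{z: Az+Ba+\eta\bB\subset\Omega_t\text{ for some }a\in\Lambda\}. \nonumber
\end{align}
These sets are compact because $A$ is invertible. Over a fixed number of steps, noise of size $\eta$ changes the final state by $O(\eta)$, uniformly in the initial state and the word. So for small $\eta$ we have $\Omega_0\subset\Omega_n$, and $\Omega_d$ is a neighborhood of the origin. Then $\Omega=\bigcup_{t=0}^{n+d}\Omega_t$ satisfies Definition~\ref{def1}.
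\end{proof}

The second is a crude bound, which we use when $M$ is small.

\begin{lemma}\label{lem-crude}
If Assumption~\ref{as1} holds and $\sZ_s=\{0\}$, then $N^*\leq(1+2^{d+2}M)^d$.
\end{lemma}

\begin{proof}
The pair $(2A,B)$ satisfies Assumption~\ref{as2}. By (\ref{norm}), we may assume that $4AA^*=I+BB^*$ and $\|B\|\leq2^dM$. Given $z\in\bB$, put $u=(2A^*)^{-1}z$. Then $2Az=u+BB^*u$ and $|u|^2+|B^*u|^2=|z|^2$. Hence $A\bB\subset\frac12\bB+\frac12B\bB$.

The set $\frac12B\bB$ contains a $\frac14$-net with at most $(1+2^{d+2}M)^d$ points. Choose $\Lambda$ so that $-B\Lambda$ is this net. Then Definition~\ref{def1} holds with $\Omega=\bB$ and $\eta=1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The lower bound is Lemma~\ref{lem-lower}.

For the upper bound, we first remove the stable part. There is a norm on $\sZ_s$ in which $A$ is a strict contraction. For any finite action set and bounded noise, a large ball of this norm is invariant for the stable component. Taking the product with this ball, we may assume $\sZ_s=\{0\}$.

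Apply Theorem~\ref{thm1} with $\nu=d$ in each of the dimensions $1,\ldots,d$, and let $\Delta$ and $M_0\geq2$ be valid for all of them. If $M<M_0$, Lemma~\ref{lem-crude} bounds $N^*$ in terms of $d$. So assume $M\geq M_0$. Then $\sZ_u\neq\{0\}$, and the system induced on $\sZ_u$ satisfies Assumption~\ref{as2} with the same $M$. Let $\Lambda$, $n$ and $\Omega\subset\sZ_u$ be given by Theorem~\ref{thm1}.

It remains to control the component in $\sZ_0$. Choose a norm on $\sZ_0$ in which $A^n$ has norm at most $2$. Theorem~\ref{thm1} uses finitely many words. Choose $R>0$ such that each of them, started at the origin, produces a $\sZ_0$-component of norm at most $R/4$. Cover the ball of radius $2R$ in $\sZ_0$ by at most $9^d$ balls of radius $R/2$. For each center $u$, controllability provides a word of length $d$ that leads from the origin to $(-u,0)\in\sZ_0\oplus\sZ_u$. Add the entries of these words to $\Lambda$.

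Now consider a state $(z^0,z^u)$ with $\|z^0\|\leq R$ and $z^u\in\Omega$. Choose a center $u$ within distance $R/2$ of $A^nz^0$. Apply the word given by Theorem~\ref{thm1} for $z^u$, with its last $d$ zeros replaced by the word chosen for $u$. The replacement does not change the final $\sZ_u$-component, and the final $\sZ_0$-component has norm at most $3R/4$. Lemma~\ref{lem-block} therefore applies to the product of the ball of radius $R$ with $\Omega$. It gives
\begin{align}
N^*\leq M+\Delta+d\,9^d+d. \nonumber
\end{align}
The statement about rates follows from $\ln(1+x)\leq x$.
\end{proof}

\begin{remark}
Under Assumption~\ref{as2}, a state with a bounded noise-free trajectory equals $-\sum_{t\geq1}A^{-t}Ba_t$ for the actions $a_t$ applied. Theorem~\ref{thm2} therefore gives at most $|\det A|+C_d$ digits in the range of $B$ whose self-affine set contains a neighborhood of the origin. If $A$ has a cyclic vector, the digits can be taken on a line.
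\end{remark}

\section{Application to Average Cost and Partially Observed MDPs}
\label{sec4}

We return to the average cost criterion of \cite{SYL},
\begin{align}
V(\varphi,z)=\limsup_{T\to\infty}\frac1T\,\cE_z^\varphi\biggl[\sum_{t=0}^{T-1}c(z_t,a_t)\biggr]. \nonumber
\end{align}
The controller observes $y_t=Gz_t+w_t$, and a policy $\varphi$ may use all past observations and actions. The fully observed problem is the case $G=I$, $w_t=0$.

\begin{assumption}\label{as3}
Assumption~\ref{as1} holds, together with the following.
\begin{itemize}
\item[(a)] The cost $c:\sZ\times\sA\to[0,\infty)$ is continuous, and $\inf_ac(z,a)\to\infty$ as $|z|\to\infty$.
\item[(b)] The $v_t$ are independent and identically distributed, are bounded, and have a density.
\item[(c)] The $w_t$ are uniformly bounded, and $(A,G)$ is detectable.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm3}
Suppose Assumption~\ref{as3} holds, and fix a bounded set of initial states.
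\begin{itemize}
\item[(i)] If $|\Lambda|<M$, then every policy with actions in $\Lambda$ has infinite average cost.
\item[(ii)] There are a set $\Lambda$ with $|\Lambda|\leq M+C_d$ and a policy with actions in $\Lambda$ whose average cost is bounded over the given initial states. In the fully observed case, this policy can be taken to be a deterministic stationary quantizer.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $R$ and $t\geq1$, and condition on $v_1,\ldots,v_{t-1}$. There are $|\Lambda|^t$ words of length $t$. So $|z_t|\leq R$ forces the $\sZ_u$-component of $v_0$ into a set of volume $O(|\Lambda|^tM^{-t})$, and this set does not depend on $v_0$ or on the policy. That component of $v_0$ has a density. Hence $\Pr\{|z_t|\leq R\}\to0$. Since $R$ is arbitrary, (a) gives $\cE\,c(z_t,a_t)\to\infty$.

(ii) In the fully observed case, rescale the stabilizing set of Theorem~\ref{thm2} as described after Definition~\ref{def1}. In general, choose a matrix $L$ such that $A-LG$ has spectral radius less than one, and let the controller run the observer
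\begin{align}
\hat z_{t+1}=A\hat z_t+Ba_t+L(y_t-G\hat z_t),\qquad\hat z_0=0. \nonumber
\end{align}
The error $z_t-\hat z_t$ is bounded by a constant that does not depend on the actions. So $\hat z_t$ follows (\ref{plant}) with bounded noise. Applying a suitably rescaled quantizer policy to $\hat z_t$ keeps $\hat z_t$, and hence $z_t$, in a compact set. In both cases the costs are bounded, by continuity of $c$.
\end{proof}

The observer in part (ii) runs at the controller. The actuator still only looks up the received symbol in a fixed table.

\section{Discussion}
\label{sec5}

We have shown that, for a stabilizable linear plant with bounded noise, a memoryless actuator needs at most $C_d$ more symbols than the data-rate bound $M$. For fixed $d$ and large $M$, decoder memory therefore saves almost no rate. By Example~\ref{ex1}, insisting on equally spaced levels can cost a full bit in the same limit.

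Several questions remain. The constant obtained from the proof is at least exponential in $d$, whereas Example~\ref{ex3} shows only that $C_d\geq d$. Example~\ref{ex2} shows that $\lfloor M\rfloor+1$ actions are not always enough, but we do not know whether they are enough once $M$ is large in terms of $d$. Finally, our construction gives a very small noise margin relative to the size of the levels, so its average cost, although finite, may be enormous. It would be of interest to find how the optimal cost decreases as the number of actions grows beyond $M+C_d$. This would connect the present result with the fine quantization limit of \cite{SYL}.

\begin{thebibliography}{99}

\bibitem{SYL} N.~Saldi, S.~Y\"uksel, T.~Linder, Near optimality of quantized policies in stochastic control under weak continuity conditions, J. Math. Anal. Appl. 435 (2016) 321--337; arXiv:1410.6985.

\bibitem{TaMi04} S.~Tatikonda, S.~Mitter, Control under communication constraints, IEEE Trans. Automat. Control 49 (2004) 1056--1068.

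\bibitem{NaEv04} G.N.~Nair, R.J.~Evans, Stabilizability of stochastic linear systems with finite feedback data rates, SIAM J. Control Optim. 43 (2004) 413--436.

\bibitem{KPRS} V.~Kostina, Y.~Peres, G.~Ranade, M.~Sellke, Exact minimum number of bits to stabilize a linear system, arXiv:1807.07686.

\bibitem{WoBr99} W.S.~Wong, R.W.~Brockett, Systems with finite communication bandwidth constraints II: Stabilization with limited information feedback, IEEE Trans. Automat. Control 44 (1999) 1049--1053.

\bibitem{ElMi01} N.~Elia, S.K.~Mitter, Stabilization of linear systems with limited information, IEEE Trans. Automat. Control 46 (2001) 1384--1400.

\bibitem{FaZa04} F.~Fagnani, S.~Zampieri, Quantized stabilization of linear systems: complexity versus performance, IEEE Trans. Automat. Control 49 (2004) 1534--1548.

\bibitem{PiBi05} B.~Picasso, A.~Bicchi, Control synthesis for practical stabilization of quantized linear systems, Rend. Sem. Mat. Univ. Politec. Torino 63 (4) (2005).

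\bibitem{HaSi15} K.G.~Hare, N.~Sidorov, Multidimensional self-affine sets: non-empty interior and the set of uniqueness, arXiv:1506.08714.

\bibitem{FeFe23} D.-J.~Feng, Z.~Feng, Typical self-affine sets with non-empty interior, arXiv:2209.09126.

\bibitem{Fal88} K.J.~Falconer, The Hausdorff dimension of self-affine fractals, Math. Proc. Cambridge Philos. Soc. 103 (1988) 339--350.

\bibitem{JPS07} T.~Jordan, M.~Pollicott, K.~Simon, Hausdorff dimension for randomly perturbed self affine attractors, Comm. Math. Phys. 270 (2007) 519--544.

\bibitem{ErRe65} P.~Erd\H{o}s, A.~R\'enyi, Probabilistic methods in group theory, J. Analyse Math. 14 (1965) 127--138.

\bibitem{Rog57} C.A.~Rogers, A note on coverings, Mathematika 4 (1957) 1--6.

\bibitem{MoYo01} C.G.~Moreira, J.-C.~Yoccoz, Stable intersections of regular Cantor sets with large Hausdorff dimensions, Ann. of Math. 154 (2001) 45--96.

\bibitem{SiVe98} N.~Sidorov, A.~Vershik, Ergodic properties of the Erd\H{o}s measure, the entropy of the goldenshift, and related problems, Monatsh. Math. 126 (1998) 215--261.

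\end{thebibliography}

\end{document}
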